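# HOW FAR THE COORDINATE FRAME CAN CHANGE CHOLESKY DISTANCE COVARIANCE SCREENING OF DIFFUSION TENSORS

Claude

*Autonomous unpublished manuscript*

Genetic predictors of a diffusion tensor can be screened by distance covariance under the Cholesky distance. This distance depends on the coordinate frame, and we determine how much a change of frame can improve the screening signal. Let the response be a 3×3 positive definite matrix with eigenvalues in $[1/K,1]$, and let the predictor lie in a metric space of negative type, with mean distance at most one. We prove that a distance covariance of $\omega$ in one frame forces at least $c(K^{-4}\omega+K^{-3}\omega^3)$ in every frame. Explicit models attain this bound up to a constant, for all large $K$ and all $\omega$ below a fixed level. The largest gain over all frames therefore has order $K^4$, although distances change by a factor of order at most $K^{1/2}$. For almost every fixed rotation, the largest gain has order $K^{7/2}$. We obtain the corresponding exponents for every larger matrix size. In a model with independent binary markers, the sample size needed for screening can also differ between frames by a factor of order $K^4$.

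*Keywords and phrases:* Cholesky distance, Diffusion tensor imaging, Distance covariance, Procrustes distance, Sure screening property.

## 1 Introduction

Diffusion tensor imaging (DTI) summarizes the motion of water in a voxel by a 3×3 symmetric positive definite (SPD) matrix. The entries of this matrix refer to axes fixed by the scanner or by a registration template. Rotating the axes replaces each tensor $Y$ by $Q^TYQ$, with $Q$ orthogonal. This does not change the information that the tensor carries about a genetic marker.

Our motivation is the two-stage method of Yan et al. (2024). Its first stage ranks predictors by their distance covariance (DC) with the response. Its second stage fits and smooths a Fréchet regression. The authors equip SPD matrices with the Cholesky distance, which gives the second stage a closed form. They prove sure screening when every important predictor has DC at least of order $n^{-\kappa}$, with $\kappa<1/2$. Under the Cholesky distance, this signal condition depends on the frame. A user could therefore try to improve the method by rotating the data, at no cost to the closed form. We ask how large the improvement can be.

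Dryden, Koloydenko and Zhou (2009) observed that the Cholesky distance is not rotation invariant, and warned that it is unreliable for nearly singular tensors. Perturbation theory for triangular factors (Stewart, 1993) shows that a rotation changes distances by a factor $O(K^{1/2})$ when the eigenvalues lie in $[1/K,1]$. The influence of column order on such bounds is also well studied (Chang and Paige, 2001). These results do not control DC, which is a signed combination of distances. Even an orthogonal projection can increase DC (Janson, 2021, Example 6.10). Dueck et al. (2014) studied a standardization that removes the effect of affine maps, but rotations act nonlinearly on Cholesky factors. Recent screening theory for object-valued responses takes the metric as given (Chen, He and Chen, 2026; Xu et al., 2026). We know of no earlier bound that compares DC between Cholesky frames.

We obtain matching upper and lower bounds. For 3×3 tensors, the largest ratio of DCs in two frames has the following order.

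| Setting | Largest ratio | Result |
|---|---|---|
| Eigenvalues of $Y$ in $[1/K,1]$, all rotations | $K^4$ | Theorem 1 |
| The same, with the larger DC equal to a small fixed constant | $K^3$ | Theorem 1 |
| Eigenvalues of $Y$ in $[1/K,1]$, almost every fixed rotation | $K^{7/2}$ | Theorem 2 |
| Two Wishart groups with fixed degrees of freedom, eigenvalues of the means in $[1/K,1]$ | $K$ | Proposition 1 |

The first two rows are special cases of one bound that covers the range of signal strengths. Its proof starts from the known identification of energy distance with a negative Sobolev norm (Székely, Rizzo and Bakirov, 2007; Peyré and Cuturi, 2019, Example 8.12). The new ingredients are a volume bound for Procrustes balls in Cholesky coordinates, a resulting frequency-dependent bound for changes of frame, and models that attain it.

Section 2 states the main results, and Section 3 gives the extremal models. Section 4 translates the results into sample sizes, and Section 5 concludes. All proofs are in the Supplementary Material below.

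## 2 Method

We introduce the notation and the geometric lemma in Section 2.1, and compare frames in Section 2.2.

### 2.1 Background

Fix a matrix size $m\ge2$, and put
$$q=\frac{m(m+1)}2,\qquad h=\Big\lfloor \frac{m^2}4\Big\rfloor=\sum_{i=1}^{m-1}\min(i,m-i).$$
For DTI, $q=6$ and $h=2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

Let $\mathcal U\cong\mathbb R^q$ be the space of upper triangular matrices, with Frobenius norm $\|\cdot\|$, and write $|E|$ for the volume of a set $E$. Let $\mathcal U_+$ be the subset with positive diagonal. For an SPD matrix $Y$, $\operatorname{chol}(Y)$ is the unique $R\in\mathcal U_+$ with $Y=R^TR$.

A *frame* is an orthogonal matrix $Q$. The Cholesky distance in that frame is
$$d_Q(Y,Y')=\|\operatorname{chol}(Q^TYQ)-\operatorname{chol}(Q^TY'Q)\|.$$
Changing the sign of a column of $Q$ does not change $d_Q$, so every frame is equivalent to a rotation. For a predictor $X$ in a metric space $(\mathcal X,d)$, the DC of Lyons (2013) is
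$$\omega_Q=\mathrm E[d(X,X')d_Q(Y,Y')]+\mathrm E d(X,X')\,\mathrm E d_Q(Y,Y')-2\mathrm E[d(X,X')d_Q(Y,Y'')],$$
where primes denote independent copies of $(X,Y)$. Its estimator is the same expression under the empirical distribution.

Unlike $d_Q$, the Procrustes distance is the same in all frames. Its balls, written in Cholesky coordinates, are described by the sets
$$\mathcal T(A,r)=\{R\in\mathcal U:\ \|R-OA\|\le r\text{ for some orthogonal }O\}.$$
For an SPD matrix $G$ with eigenvalues $\lambda_1^2\ge\dots\ge\lambda_m^2$, let $\Delta_i(G)$ be the square root of its leading principal minor of order $i$. Eigenvalue interlacing gives
$$V(G):=\prod_{i=1}^{m-1}\frac{\lambda_1\cdots\lambda_i}{\Delta_i(G)}\le\prod_{i=1}^{m-1}\frac{\lambda_1\cdots\lambda_i}{\lambda_{m-i+1}\cdots\lambda_m}\le\Big(\frac{\lambda_1}{\lambda_m}\Big)^h.\tag{2.1}$$

**LEMMA 1.** *For every $m\times m$ matrix $A$ and every $r>0$,*
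$$|\mathcal T(A,r)|\le Cr^q\,V(A^TA+r^2I).$$

The proof is in Supplement A. The lemma limits how much volume a change of frame can compress into a small ball.

### 2.2 Theoretical Properties

We work under two assumptions.

**ASSUMPTION 1.** *The eigenvalues of $Y$ lie in $[1/K,1]$ almost surely, where $K\ge2$.*

**ASSUMPTION 2.** *The space $(\mathcal X,d)$ is separable and of negative type, and $\mathrm E d(X,X')\le1$.*

The two upper bounds of one only fix units. Assumption 2 covers integrable Euclidean predictors after scaling, including dummy-coded genotypes. It holds for a *symmetric sign*, meaning a uniform variable on $\{-1,1\}$ with the usual distance. Define
$$\Gamma_K(\omega)=K^{-q/2}\,\omega\,\max(\omega,K^{-1/2})^h .$$

**THEOREM 1.** *Let $m\ge2$.*

*(a) Under Assumptions 1 and 2, every frame $Q$ satisfies $\omega_I\ge c\,\Gamma_K(\omega_Q)$.*

*(b) There are $K_0,\omega_0>0$, depending only on $m$, with the following property. For all $K\ge K_0$ and $0<\omega\le\omega_0$, there are a symmetric sign $X$, a response $Y$ satisfying Assumption 1, and a frame $Q$ such that*
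$$\omega_Q=\omega,\qquad \omega_I\le C\,\Gamma_K(\omega),\qquad \operatorname{Var}\sqrt{\operatorname{tr}Y}\ge1/16 .$$

Parts (a) and (b) are proved in Supplements B and C. Assumption 1 is rotation invariant, so part (a) compares any two frames. The variance bound keeps the response from being nearly constant, which matters in Section 4.

**REMARK 1.** Take $m=3$ and $K=n^\beta$ with $\beta>0$. If a predictor has DC of order $n^{-\kappa}$ in some frame, then in every frame its DC is at least of order $n^{-\kappa'}$, where
$$\kappa'=\kappa+3\beta+\min(2\kappa,\beta).$$
By part (b), no smaller exponent works in general. This is the exact extent to which a rotation can improve the signal exponent in the sure screening theorem of Yan et al. (2024).

**DEFINITION 1.** *The gain $D(Q,K)$ is the supremum of $\omega_Q/\omega_I$ over all $(X,Y)$ that satisfy Assumptions 1 and 2 and have $\omega_I>0$. A frame is generic if each of its square lower-left corner submatrices is invertible.*

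Theorem 1 gives $\sup_QD(Q,K)\asymp K^{(q+h)/2}$ for large $K$. The frame used in its proof depends on $K$. The next result shows that a fixed generic frame loses only a factor $K^{1/2}$. Almost every frame is generic, and so is the matrix $J$ that reverses the order of the axes.

**THEOREM 2.** *Let $m\ge3$ and $K\ge2$.*

*(a) $D(J,K)\ge K^{(q+h-1)/2}$.*

*(b) For every generic frame $Q$, there are constants $c_Q,C_Q>0$, not depending on $K$, such that*
$$c_QK^{(q+h-1)/2}\le D(Q,K)\le C_QK^{(q+h-1)/2}.$$

The proof is in Supplement D.

## 3 Examples

Section 3.1 describes the models that attain Theorems 1 and 2. Section 3.2 treats Wishart responses.

### 3.1 Data generation: extremal models

Let $a=\lfloor m/2\rfloor$ and $b=m-a$, so that $ab=h$. In both schemes,
$$u\sim\operatorname{Binomial}(q,1/2),\qquad X=(-1)^u .$$
Then $X$ is a symmetric sign. The other random inputs are independent of $u$ and of each other.

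**Scheme I: Prescribed signal strength.** Let $\eta>0$ be a small constant, and let $\delta=5K^{-1/2}\le r\le\eta$. Draw an $a\times b$ matrix $Z$ uniformly from $\{\|Z\|\le1/4\}$. With $z=(z_1,\dots,z_b)$ its first row, put
$$\tau=\frac1{\sqrt{1-\|z\|^2}-z_b},\qquad t=\tau+ru .$$
The response is $Y=R^TR/4$, where
$$R=\begin{pmatrix}\operatorname{diag}(\delta t,r,\dots,r)&Z\\0&\operatorname{chol}(I-Z^TZ)\end{pmatrix}+S.\tag{3.1}$$
The matrix $S$ has independent uniform entries on $[0,\eta r]$ in the upper triangular positions of the two diagonal blocks, except position $(1,1)$. There are $q-h-1$ such positions, and all other entries of $S$ are zero. The frame $Q$ has columns
$$e_{a+1},\dots,e_{m-1},\quad\frac{e_1+\delta e_m}{\sqrt{1+\delta^2}},\quad\frac{e_m-\delta e_1}{\sqrt{1+\delta^2}},\quad e_2,\dots,e_a .$$
For DTI, this swaps two axes and applies a tilt by the angle $\arctan\delta$.

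In the original frame, the two groups form interleaved sheets with spacing $\delta r$. The new frame widens the spacing to order $r$. It also compresses the $h$ directions of $Z$ into a ball of radius $O(r)$.

**Scheme II: Reversal of the axes.** Take $K^{-1/2}<\mu_-<\mu_+<1$, and put
$$R_0=\operatorname{diag}(\underbrace{\mu_-,\dots,\mu_-}_{a-1},\mu_+,\mu_-,\underbrace{\mu_+,\dots,\mu_+}_{b-1}).$$
Let $y\in\mathcal U$ be zero in position $(a,a+1)$, with independent uniform entries on $[0,1]$ in the other $q-1$ positions. The response is $Y=R^TR$, where
$$R=R_0+t(u\,e_ae_{a+1}^T+Ny).$$
Supplement D shows that $\omega_J/\omega_I\to(\mu_+/\mu_-)^{q+h-1}$ as $t\downarrow0$ and then $N\to\infty$. The same holds with $a$ and $b$ exchanged.

For example, consider responses near $\operatorname{diag}(0.3,1.7,0.3)$, a fiber-like tensor that is itself unchanged when the first and third axes are swapped. The swap can multiply DC by a factor arbitrarily close to $(17/3)^{7/2}\approx433$. Unlike Scheme I, this scheme approaches its ratio with a signal that tends to zero.

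### 3.2 Data generation: Wishart model

In the schemes above, the predictor affects the fine structure of the response distribution. Frame dependence persists, with a smaller exponent, when the predictor only changes a Wishart mean.

**PROPOSITION 1.** *Let $m=3$ and $K\ge12$, and fix an integer $\nu\ge3$. Let $X$ be a symmetric sign. Given $X=\pm1$, let $Y$ be Wishart with $\nu$ degrees of freedom and mean $\Sigma_\pm$. The supremum of $\omega_Q/\omega_I$, over all frames and all $\Sigma_+\ne\Sigma_-$ with eigenvalues in $[1/K,1]$, lies between $c_\nu K$ and $C_\nu K$.*

The proof is in Supplement E. In the example attaining this order, the two means have the same eigenvalues and differ by a small tilt.

## 4 Application: Sample Size for Screening

A larger DC helps only if it is large relative to the scores of irrelevant predictors. We now show that the gain in Theorem 1 is a gain in sample size.

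Let $X_1,\dots,X_p$ be independent symmetric signs, with $(X_2,\dots,X_p)$ independent of $(X_1,Y)$. From $n$ independent observations, rank the predictors by estimated DC in a frame $Q$. Write $\omega_Q$ for the population DC of $X_1$.

**PROPOSITION 2.** *Fix a law of $(X_1,Y)$ satisfying Assumption 1 and $\operatorname{Var}\sqrt{\operatorname{tr}Y}\ge1/16$. Let $p\to\infty$ with $n\ge\log p$. In any frame $Q$, the following hold with probability tending to one.*

*(a) If $n\omega_Q\ge C\log p$, then $X_1$ is ranked first.*

*(b) If $n\omega_Q\le c\log p$, then at least $\sqrt p$ irrelevant predictors are ranked above $X_1$.*

The proof, in Supplement E, uses standard concentration arguments. The constants depend on neither $K$ nor $Q$. Applying Theorem 1(b) with $\omega=\omega_0$ and with $\omega=K^{-1/2}$ gives the following.

**COROLLARY 1.** *Let $m=3$ and let $K$ be sufficiently large. For each row below, there are a model of the above form and a frame $Q$ for which both statements hold with probability tending to one as $p\to\infty$.*

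| $X_1$ is first in frame $Q$ when | $X_1$ is outside the top $\sqrt p$ in frame $I$ when |
|---|---|
| $n\ge C\log p$ | $\log p\le n\le cK^3\log p$ |
| $n\ge CK^{1/2}\log p$ | $\log p\le n\le cK^{9/2}\log p$ |

When $n$ satisfies both conditions in a row, the usual rule that retains $\lfloor n/\log n\rfloor$ predictors keeps $X_1$ in one frame and discards it in the other. By Theorem 1(a), the thresholds $\log p/\omega_Q$ of two frames never differ by more than a factor $CK^4$. The second row is therefore extremal.

## 5 Conclusion

We have determined, up to constants, how much a change of frame can strengthen Cholesky distance covariance. For diffusion tensors the largest gain has order $K^4$, and it already occurs at signal strength $K^{-1/2}$. A signal condition for this screening method should therefore be read together with the frame in which it is imposed. The symmetric square root distance of Dryden, Koloydenko and Zhou (2009) removes the dependence and keeps closed-form means for nonnegative weights. We do not claim that it is always more powerful.

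Our results concern worst cases, and their constants are not optimized. They do not measure the effect in any particular dataset. The exponents for individual nongeneric frames remain open.

## SUPPLEMENTARY MATERIAL

### A Preliminaries and proof of Lemma 1

**Notation.** Put $\epsilon=K^{-1/2}$, $s=(q+1)/2$ and $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Let $H^k$ denote the Sobolev spaces on $\mathbb R^q$. Let $\Omega\subset\mathcal U_+$ consist of the matrices with singular values in $[\epsilon,1]$.

For invertible $A$, write $\operatorname{qr}(A)=\operatorname{chol}(A^TA)$. The change of frame is the diffeomorphism
$$\Phi(R)=\Phi_Q(R)=\operatorname{qr}(RQ)=O(R)RQ$$
of $\mathcal U_+$, where $O(R)$ is orthogonal. It preserves singular values. We write $\Phi\sigma$ for the image of a measure $\sigma$.

**Energy.** Let $\sigma$ be a finite signed measure on $\mathbb R^q$ with total mass zero and finite first moment. The identity $\|x\|=c_q\int(1-\cos\langle\xi,x\rangle)\|\xi\|^{-2s}d\xi$ (Székely, Rizzo and Bakirov, 2007, Lemma 1) gives
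$$\mathcal E(\sigma):=-\iint\|x-y\|\,d\sigma(x)\,d\sigma(y)=c_q\int|\widehat\sigma(\xi)|^2\|\xi\|^{-2s}d\xi .\tag{A.1}$$
Since $s>q/2$, Fourier inversion and the Cauchy–Schwarz inequality give, for $f\in H^s$,
$$\Big|\int f\,d\sigma\Big|^2\le C\,\mathcal E(\sigma)\int|\widehat f(\xi)|^2\|\xi\|^{2s}d\xi .\tag{A.2}$$

Negative type means that $d(x,x')=\|\psi(x)-\psi(x')\|^2$ for a map $\psi$ into $\ell^2$ (Lyons, 2013, Section 3). Put $U=\sqrt2\,(\psi(X)-\mathrm E\psi(X))$. Then $\mathrm E\|U\|^2\le1$, and double centering turns $d(X,X')$ into $-\langle U,U'\rangle$. Hence $\omega_Q=-\mathrm E[\langle U,U'\rangle d_Q(Y,Y')]$.

Define $\sigma_l(E)=\mathrm E[U_l1\{\operatorname{chol}(Y)\in E\}]$. Under Assumptions 1 and 2, these measures are supported on $\Omega$, have total mass zero, and satisfy
$$\omega_Q=\sum_l\mathcal E(\Phi_Q\sigma_l),\qquad\sum_l\|\sigma_l\|_{TV}^2\le1,\qquad\omega_Q\le2\sqrt m .\tag{A.3}$$
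For a symmetric sign, $d(x,x')=1-xx'$, so we may take $U=X$ and use a single measure.

**Proof of Lemma 1.** Let $G=A^TA+r^2I$ have eigenvalues $\lambda_1^2\ge\dots\ge\lambda_m^2$. Let $O$ be Haar distributed, and define
$$p_1=P(\|OA-A\|\le r),\qquad p_2=P(\|\operatorname{low}(OA)\|\le2r),$$
where $\operatorname{low}$ is the strictly lower triangular part. Every $R\in\mathcal T(A,r)$ satisfies $P(\|R-OA\|\le2r)\ge p_1$. Integrating over $R\in\mathcal U$ gives
$$p_1|\mathcal T(A,r)|\le Cr^qp_2.\tag{A.4}$$

To bound $p_1$, we may take $A$ diagonal with decreasing nonnegative entries. For antisymmetric $W$, integrating the derivative of $e^{tW}A$ gives $\|e^WA-A\|\le\|WA\|$. This is at most $r$ if $|W_{ij}|\le cr/\lambda_i$ for all $i<j$. Since $r\le\lambda_i$, this box lies in a small neighborhood of zero, where Haar measure has density bounded below in exponential coordinates. Thus
$$p_1\ge c\prod_{i=1}^{m-1}\frac{r^i}{\lambda_1\cdots\lambda_i}.\tag{A.5}$$

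To bound $p_2$, let $A_i$ consist of the first $i$ columns of $A$, and let $o_j^T$ be the rows of $O$. Then
$$\|\operatorname{low}(OA)\|^2=\sum_{i=1}^{m-1}\|A_i^To_{i+1}\|^2.$$
Reveal the rows from the last upward. Suppose that $o_m,\dots,o_{i+2}$ are known, and that their terms sum to at most $4r^2$. Let $B$ be the projection of $A_i$ onto their orthogonal complement, which has dimension $i+1$. Then $B^TB+5r^2I\succeq A_i^TA_i+r^2I$, and $o_{i+1}$ is uniform on the unit sphere of that complement.

A uniform unit vector $v\in\mathbb R^{i+1}$ satisfies
$$P(|v_l|\le t_l\text{ for all }l\le i)\le C\prod_{l\le i}\min(1,t_l).$$
To see this, write $v=g/\|g\|$ with $g$ standard Gaussian, and intersect with the independent event $\{\|g\|\le1\}$. Applying the bound in a singular basis of $B$, the conditional probability that $\|A_i^To_{i+1}\|\le2r$ is at most
$$Cr^i\det(B^TB+5r^2I)^{-1/2}\le Cr^i/\Delta_i(G).$$
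Hence $p_2\le C\prod_{i<m}r^i/\Delta_i(G)$. Together with (A.4) and (A.5), this proves the lemma. ∎

### B Proof of Theorem 1(a)

**Step 1: A composition operator.** Define
$$\Omega^*=\{R\in\mathcal U_+:\ \|R\|^2<3m,\ \epsilon^2\|R^{-1}\|^2<3m\}.$$
Fix a piecewise polynomial function $\phi$ of class $C^{q+1}$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. On $\mathcal U_+$, put
$$\chi(R)=\phi(\|R\|^2/m)\,\phi(\epsilon^2\|R^{-1}\|^2/m),\qquad Tf=\chi\cdot(f\circ\Phi),$$
and extend both by zero. The function $\chi$ equals one on $\Omega$ and has compact support in $\Omega^*$.

With $O=O(R)$ and small $Z\in\mathcal U$,
$$\Phi(R+Z)=\operatorname{qr}(I+OZR^{-1}O^T)\,\Phi(R),\qquad(R+Z)^{-1}=R^{-1}(I+ZR^{-1})^{-1}.$$
Both $\operatorname{qr}$ and inversion are smooth near $I$. Therefore, uniformly in $Q$,
$$\|\partial^\alpha\Phi\|+|\partial^\alpha\chi|\le C\epsilon^{-|\alpha|}\quad\text{on }\Omega^*,\qquad|\alpha|\le q.\tag{B.1}$$

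Let $1\le k\le q$ and $|\alpha|\le k$. By the chain rule, $\partial^\alpha(Tf)$ is a sum of boundedly many terms
$$\Pi\cdot(\partial^\gamma f)\circ\Phi,\qquad\Pi=\partial^{\alpha_0}\chi\prod_{l=1}^{j}\partial^{\alpha_l}\Phi_{i_l}.\tag{B.2}$$
Here $j=|\gamma|$, $|\alpha_l|\ge1$ for $l\ge1$, and $\sum_{l\ge0}|\alpha_l|=|\alpha|$.

**Step 2: Preimages of cubes.** Let $\mathcal C$ be a cube of diameter $r\le1$. Put $E=\Omega^*\cap\Phi^{-1}(\mathcal C)$ and $N_r=\max(r,\epsilon)^{-h}$. We claim that
$$\int_E\Pi^2\le C\epsilon^{1-2k}r^{q+2j-2k}N_r.\tag{B.3}$$

Suppose that $E$ is nonempty, and take $A\in E$. Since $\Phi(R)=O(R)RQ$, the $r$-neighborhood of $E$ lies in $\mathcal T(A,2r)$. By Lemma 1 and (2.1), its volume is at most $Cr^qN_r$. Consequently,
$$|E|\le Cr^qN_r,\qquad|\pi_lE|\le Cr^{q-1}N_r,\tag{B.4}$$
where $\pi_l$ is the projection that deletes coordinate $l$.

Let $F$ be a derivative, of order at most $q-1$, of $\chi$ or of a coordinate of $\Phi$. We use a standard device from tame geometry: the members of a semialgebraic family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). The intersections of $E\cap\{\partial_lF>0\}$ and of $E\cap\{\partial_lF<0\}$ with lines in direction $l$ form such a family. Its parameters are $Q$, $\epsilon$, the cube and the line.

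On each component, the integral of $|\partial_lF|$ is at most $\operatorname{osc}_EF:=\sup_EF-\inf_EF$. Fubini's theorem and (B.4) give
$$\int_E|\partial_lF|\le Cr^{q-1}N_r\operatorname{osc}_EF.\tag{B.5}$$

If $\alpha=0$, then (B.3) follows from (B.4). Otherwise some factor of $\Pi$ has order $\ell\ge1$, and we write it as $\partial_lF$. By (B.1),
$$\Pi^2\le C\epsilon^{\ell-2k}|\partial_lF|,\qquad\operatorname{osc}_EF\le C\epsilon^{1-\ell}.$$
Thus $\int_E\Pi^2\le C\epsilon^{1-2k}r^{q-1}N_r$, which implies (B.3) when $j\le k-1$. When $j=k$, we have $\ell=1$ and $F$ is a coordinate of $\Phi$. Then $\operatorname{osc}_EF\le r$, and (B.5) again gives (B.3).

**Step 3: Summing over frequencies.** Suppose that $f\in L^2$ and that $\widehat f$ is supported in $\{\|\xi\|\le2/r\}$. Tile $\mathbb R^q$ by cubes of diameter $r$. The Sobolev inequality on each cube, followed by Plancherel's theorem, gives
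$$\sum_{\mathcal C}\sup_{\mathcal C}|\partial^\gamma f|^2\le Cr^{-q}\sum_{|\beta|\le q}r^{2|\beta|}\|\partial^{\beta+\gamma}f\|_2^2\le Cr^{-q-2j}\|f\|_2^2 .$$
With (B.2) and (B.3), this yields
$$\|Tf\|_{H^k}^2\le C\epsilon\,(\epsilon r)^{-2k}N_r\|f\|_2^2,\qquad1\le k\le q.\tag{B.6}$$

For general $f\in H^s$, define $f_i$ by restricting $\widehat f$ to $\{2^i\le\langle\xi\rangle<2^{i+1}\}$, for $i\ge0$. Put
$$b_i^2=\epsilon\,(2^i/\epsilon)^{2s}\min(2^i,1/\epsilon)^h\|f_i\|_2^2 .$$
Since $2s=q+1$, (B.6) shows that for $i\le i'$,
$$|\langle Tf_i,Tf_{i'}\rangle_{H^s}|\le\|Tf_i\|_{H^q}\|Tf_{i'}\|_{H^1}\le C\,2^{-(i'-i)(s-1)}b_ib_{i'} .$$
We have $s>1$, and $\sum_i f_i$ converges uniformly to $f$. Summing gives
$$\|Tf\|_{H^s}^2\le C\sum_ib_i^2\le C\epsilon^{-q}\int|\widehat f(\xi)|^2\langle\xi\rangle^{2s}\min(\langle\xi\rangle,1/\epsilon)^h\,d\xi .\tag{B.7}$$

**Step 4: Duality.** Let $\sigma$ be one of the measures in (A.3), and let $\sigma'=\Phi\sigma$. By (A.2),
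$$\Big|\int f\,d\sigma'\Big|^2=\Big|\int Tf\,d\sigma\Big|^2\le C\|Tf\|_{H^s}^2\,\mathcal E(\sigma).\tag{B.8}$$
Fix $\Lambda\ge1$, and split the integral (A.1) for $\mathcal E(\sigma')$ into three ranges.

- For $1<\|\xi\|\le\Lambda$, take $\widehat f=\widehat{\sigma'}\,\|\xi\|^{-2s}$ on this range and zero elsewhere. By (B.7) and (B.8), the range contributes at most $C\epsilon^{-q}\min(\Lambda,1/\epsilon)^h\mathcal E(\sigma)$.
- For $\|\xi\|\le1$, take $f(x)=(e^{-i\langle\xi,x\rangle}-1)\zeta(x)$, where $\zeta$ is a fixed smooth cutoff equal to one on $\{\|x\|\le\sqrt m\}$. This gives $|\widehat{\sigma'}(\xi)|^2\le C\|\xi\|^2\epsilon^{-q}\mathcal E(\sigma)$. The range contributes at most $C\epsilon^{-q}\mathcal E(\sigma)$.
- The range $\|\xi\|>\Lambda$ contributes at most $C\|\sigma\|_{TV}^2/\Lambda$.

Summing over the measures in (A.3),
$$\omega_Q\le C\epsilon^{-q}\min(\Lambda,1/\epsilon)^h\,\omega_I+C_1/\Lambda .$$
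If $\omega_Q>0$, choose $\Lambda=2\max(C_1,\sqrt m)/\omega_Q\ge1$. The last term is then at most $\omega_Q/2$, and rearranging gives $\omega_I\ge c\,\Gamma_K(\omega_Q)$. The case $\omega_Q=0$ is trivial. ∎

### C Proof of Theorem 1(b)

We use Scheme I. Constants implied by $O(\cdot)$ do not depend on $\eta$, which is eventually fixed in terms of $m$. The factor $1/4$ in $Y$ halves every DC, and we absorb it in the constants.

**Eigenvalues.** We have $\tau\in[0.8,1.4]$, so $t\in[0.8,2]$ for small $\eta$. By (3.1),
$$R=(M+O(\eta))\operatorname{diag}(\delta t,r,\dots,r,1,\dots,1),\qquad M=\begin{pmatrix}I&Z\\0&\operatorname{chol}(I-Z^TZ)\end{pmatrix}.$$
The eigenvalues of $M^TM$ lie in $[3/4,5/4]$. For small $\eta$, the singular values of $M+O(\eta)$ therefore lie in $[1/2,2]$. Those of $R/2$ lie in $[\delta/5,1]$, so Assumption 1 holds.

**The original frame.** Let $y$ collect the $q-1$ entries of $R$ other than $R_{11}$. It is uniform on a set of volume $c(\eta r)^{q-h-1}$. For fixed $\eta$, its density $\rho$ thus satisfies $\|\rho\|_2^2\le Cr^{h+1-q}$.

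Since $R_{11}=\delta\tau(y)+\delta ru$, the measure $\sigma(E)=\mathrm E[X1\{R\in E\}]$ has transform
$$\widehat\sigma(\xi_1,\xi')=\Big(\frac{1-e^{-i\delta r\xi_1}}2\Big)^q\int\rho(y)e^{-i\delta\tau(y)\xi_1}e^{-i\langle\xi',y\rangle}dy .$$
In (A.1), use $\|\xi\|\ge|\xi_1|$ and apply Plancherel's theorem in $\xi'$. This gives
$$\omega_I\le C\|\rho\|_2^2\int\frac{\sin^{2q}(\delta r\xi_1/2)}{|\xi_1|^{q+1}}\,d\xi_1\le C\delta^qr^{h+1}.\tag{C.1}$$

**The new frame.** The last $b$ columns $v_1,\dots,v_b$ of $M$ are orthonormal, and $\langle e_1,v_l\rangle=z_l$. Divide column $b$ of $RQ$ by $\delta$, which rescales only that column of $\Phi(R)$. Since $\delta^2\le\eta r$, the first $b+1$ columns are then
$$v_1,\dots,v_{b-1},\quad te_1+v_b,\quad v_b,$$
with errors $O(\eta r)$. These vectors are uniformly linearly independent, so Gram–Schmidt orthogonalization is uniformly Lipschitz near them.

Up to $O(\eta r)$, the first $b-1$ columns of $\Phi(R)$ are therefore $e_1,\dots,e_{b-1}$, and column $b+1$ is $\cos\theta\,e_b+\sin\theta\,e_{b+1}$, where
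$$\cot\theta=\frac{t^{-1}+z_b}{\sqrt{1-\|z\|^2}}=1-\frac{ru}{\tau t\sqrt{1-\|z\|^2}} .$$
All other columns of $\Phi(R)$ have norm $O(r)$.

Let $R_*$ have columns $e_1,\dots,e_{b-1},0,(e_b+e_{b+1})/\sqrt2,0,\dots,0$. Then $(\Phi(R)-R_*)/r$ is bounded by a constant. Its $(b,b+1)$ entry is $O(\eta)$ when $u=0$, and at most $-c+O(\eta)$ when $u\ge1$, with $c$ independent of $\eta$. Fix $\eta$ small enough to separate these two ranges.

There is then a smooth compactly supported $f_0$, depending only on $m$, such that $f(x)=f_0((x-R_*)/r)$ satisfies $f(\Phi(R))=1\{u=0\}$. Hence $\int f\,d(\Phi\sigma)=2^{-q}$, while scaling gives $\int|\widehat f|^2\|\xi\|^{2s}d\xi=C/r$. By (A.2),
$$\omega_Q\ge c_0r\tag{C.2}$$
for a constant $c_0>0$.

**Choice of signal.** Given $\omega$, take $r=\max(4\omega/c_0,\delta)$. This is at most $\eta$ when $\omega\le\omega_0$ and $K\ge K_0$, for suitable $\omega_0$ and $K_0$. By (C.1) and (C.2),
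$$\omega_Q\ge4\omega,\qquad\omega_I/\omega_Q\le C\delta^qr^h\le C\,\Gamma_K(\omega)/\omega .$$

Now keep $Y$ with probability $\pi$, and otherwise replace it by a uniform draw from $\{I,I/4\}$, independently of everything else. This multiplies $\sigma$ by $\pi$ and both DCs by $\pi^2$. Choose $\pi\le1/2$ so that the new $\omega_Q$ equals $\omega$. The replacement also gives $\operatorname{Var}\sqrt{\operatorname{tr}Y}\ge(1-\pi)m/16\ge1/16$. ∎

### D Proof of Theorem 2

For an invertible linear map $L$ of $\mathbb R^q$, (A.1) gives
$$\mathcal E(L\sigma)=\frac{c_q}{|\det L|}\int|\widehat\sigma(\xi)|^2\|L^{-T}\xi\|^{-q-1}d\xi .\tag{D.1}$$

**Part (a).** In Scheme II, Assumption 1 holds for small $t$. Let $\sigma_N$ be the law of $u\,e_ae_{a+1}^T+Ny$ weighted by $X$, and let $L$ be the differential of $\Phi_J$ at $R_0$. The double integral in (A.1) shows that $\omega_J/\omega_I\to\mathcal E(L\sigma_N)/\mathcal E(\sigma_N)$ as $t\downarrow0$.

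At $R_0=\operatorname{diag}(\mu_1,\dots,\mu_m)$, we have $dY_{ij}=\mu_i\,dR_{ij}$ for $i<j$. After reversal, the coefficient is $\mu_j$. Up to a permutation of coordinates, $L$ therefore multiplies entry $(i,j)$ by $\mu_i/\mu_j$. Put $\vartheta=\mu_+/\mu_-$. Entry $(a,a+1)$ is multiplied by $\vartheta$, exactly $h-1$ entries by $1/\vartheta$, and the rest by one. Thus $|\det L|=\vartheta^{2-h}$.

Listing entry $(a,a+1)$ first, we have $|\widehat\sigma_N|^2=\sin^{2q}(\xi_1/2)|\widehat\rho(N\xi')|^2$, where $\rho$ is the density of $y$. Rescale $\xi'$ by $N$ in (A.1) and (D.1). Monotone convergence gives
$$\mathcal E(L\sigma_N)/\mathcal E(\sigma_N)\to\vartheta^{q+1}/|\det L|=\vartheta^{q+h-1}.$$
Letting $\vartheta\uparrow K^{1/2}$ proves (a).

**Part (b) for the reversal.** Take $\Phi=\Phi_J$. For $R\in\Omega^*$, put $R'=\Phi(R)$, $Y=R^TR$ and $Y'=JYJ$. Let $L$ be the differential of $\Phi$ at $R$, and let $\mathcal J=|\det L|^{-1}$. We first prove
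$$\|L\|_{op}^2\,\mathcal J\le C\epsilon^{-h},\tag{D.2}$$
$$\int_{\Omega^*}|g\circ\Phi|^2\,dR\le C\epsilon^{2-h}\|g\|_{H^2}^2 .\tag{D.3}$$

For (D.2), consider the convex set
$$\mathcal B(R)=\{Z\in\mathcal U:\ \|Z-WR\|<1\text{ for some antisymmetric }W\},$$
which contains the open unit ball. If $Z\in\mathcal B(R)$, comparison with $e^{rW}R$ shows that $R+rZ\in\mathcal T(R,r)$ for small $r$. Lemma 1 and Fatou's lemma give $|\mathcal B(R)|\le CV(Y)$.

Differentiating $R'=O(R)RJ$ gives $LZ=OZJ+W_ZR'$, with $W_Z$ antisymmetric. Hence $L\mathcal B(R)=\mathcal B(R')$, and $\mathcal J=|\mathcal B(R)|/|\mathcal B(R')|$. A convex set containing the unit ball and a point of norm $\ell$ has volume at least $c\ell$, so $\|L\|_{op}\le C|\mathcal B(R')|$. It follows that
$$\|L\|_{op}^2\,\mathcal J\le C|\mathcal B(R)||\mathcal B(R')|\le CV(Y)V(Y').$$
Fischer's determinant inequality gives $\Delta_i(Y)\Delta_{m-i}(Y')\ge(\det Y)^{1/2}$. Thus $V(Y)V(Y')$ is at most the middle product in (2.1), taken for $G=Y$. This proves (D.2).

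For (D.3), the map $R\mapsto R^TR$ has Jacobian $2^m\prod_{i\le m}\Delta_i(Y)$ (Muirhead, 1982, Theorem 2.1.9). Therefore
$$\mathcal J=\prod_{i=1}^{m-1}\frac{\Delta_i(Y')}{\Delta_i(Y)}.$$
By interlacing, the factors with $1<i<m-1$ have product at most $C\epsilon^{2-h}$. Let $w_1,\dots,w_m$ be the columns of $R'$, and let $\mathcal V$ be the span of $w_2,\dots,w_{m-1}$. The remaining two factors have product
$$\frac{\|w_1\|\operatorname{dist}(w_1,\mathcal V)}{\|w_m\|\operatorname{dist}(w_m,\mathcal V)} .$$

Fix the first $m-1$ columns. Choose orthonormal coordinates $x$ for $w_m$ in which $\mathcal V=\{x_1=x_2=0\}$. The last display is at most
$$C(x_1^2+x_2^2+x_3^2)^{-1/2}(x_1^2+x_2^2)^{-1/2},$$
which is integrable on bounded subsets of $\mathbb R^3$. The left side of (D.3) equals $\int_{\Omega^*}|g|^2\mathcal J\,dR'$. Apply the embedding $H^2(\mathbb R^3)\subset L^\infty$ in $(x_1,x_2,x_3)$, and integrate over the other variables. This proves (D.3).

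Now let $3\le k\le q$, and consider a term (B.2).

- If $\Pi$ contains a first derivative of $\Phi$, then $\Pi^2\le C\epsilon^{2-2k}\|L\|_{op}^2$. We change variables and use (D.2).
- Otherwise $2j\le k$, so $j\le k-2$. We use $\Pi^2\le C\epsilon^{-2k}$ and apply (D.3) to $g=\partial^\gamma f$.

Together these give
$$\|Tf\|_{H^k}^2\le C\epsilon^{2-h-2k}\|f\|_{H^k}^2 .$$
For $m\ge3$, both $\lfloor s\rfloor$ and $\lceil s\rceil$ lie in $[3,q]$. Interpolation of Sobolev spaces (Bergh and Löfström, 1976, Theorem 6.4.5) gives
$$\|Tf\|_{H^s}^2\le C\epsilon^{-(q+h-1)}\|f\|_{H^s}^2.$$
Step 4 of Supplement B, with this bound in place of (B.7) and with $\Lambda\to\infty$, yields $D(J,K)\le CK^{(q+h-1)/2}$.

**Part (b) for generic frames.** The leading principal minors of $JQ$ are nonzero. Its LU decomposition gives $Q=U_1JU_2$, with $U_1$ and $U_2$ upper triangular. After changing signs of columns of $Q$, both lie in $\mathcal U_+$. Then
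$$\Phi_Q(R)=\Phi_J(RU_1)\,U_2 .$$
Right multiplication by $U_1$, $U_2$ or their inverses changes singular values by factors bounded in terms of $Q$. By (D.1), the same is true of energies. Ratios of DCs are unchanged when $Y$ is rescaled. Hence
$$D(Q,K)\le C_QD(J,C_QK),\qquad D(J,K)\le C_QD(Q,C_QK).$$
These inequalities give the upper bound for all $K$ and the lower bound for large $K$. For the remaining $K$, responses proportional to $I$ show that $D(Q,K)\ge1$. ∎

### E Proofs of the propositions

**Proof of Proposition 1.** Constants here may depend on $\nu$. Put $R_\pm=\operatorname{chol}(\Sigma_\pm)$. By Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14), the conditional law $P_\pm$ of $\operatorname{chol}(Y)$ is that of $BR_\pm$. Here $B\in\mathcal U_+$ has independent entries, which are scaled chi variables on the diagonal and centered Gaussian variables above it. We have $\omega_I=\mathcal E(\sigma)$ with $\sigma=(P_+-P_-)/2$.

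Take $f(x)=x\zeta(x/N)$, where $\zeta$ is a smooth cutoff equal to one near zero. As $N\to\infty$, the differential of $R\mapsto\mathrm Ef(BR)$ converges to $Z\mapsto(\mathrm EB)Z$, uniformly on the convex set $\{\|R\|_{op}\le1\}$. The matrix $\mathrm EB$ is diagonal and invertible. For a large fixed $N$, applying (A.2) to the coordinates of $f$ gives
$$\omega_I\ge c\|R_+-R_-\|^2 .\tag{E.1}$$

Let $\mathsf H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. Since $\Phi_Q$ preserves norms, the Cauchy–Schwarz inequality gives
$$\omega_Q\le2\|\sigma\|_{TV}\int\|x\|\,d|\sigma|\le C\mathsf H^2 .$$
With $A=R_+R_-^{-1}$, the Kullback–Leibler divergence of $P_+$ from $P_-$ is $\frac\nu2(\|A\|^2-3-2\log\det A)$. This is $O(\|A-I\|^2)$ near $I$. Since $\mathsf H^2$ is bounded both by this divergence and by $2$,
$$\omega_Q\le C\|A-I\|^2\le CK\|R_+-R_-\|^2\le CK\omega_I .$$

For the lower bound, put $\delta^2=12/K$ and
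$$R_\pm=\tfrac12\{\operatorname{diag}(1,1,\delta)\pm\delta e_1e_3^T\}.$$
The eigenvalues of $\Sigma_\pm$ lie in $[\delta^2/12,3/4]$. The $(1,3)$ entries of $\Phi_J(R_\pm)$ are $\pm1/(2\sqrt2)$. Thus (E.1), applied in frame $J$, gives $\omega_J\ge c$.

In the original frame, let $B'$ be an independent copy of $B$, and put
$$g(x)=\tfrac12\|(B-B')\operatorname{diag}(1,1,\delta)+xe_1e_3^T\|.$$
Then $0\le g''\le1/\varrho$, where $\varrho=\|(B_{12}-B'_{12},\,B_{22}-B'_{22})\|$. Averaging over the two signs produces a mixed second difference, so
$$\omega_I=-\mathrm E\big[XX'g(\delta XB_{11}-\delta X'B'_{11})\big]\le\delta^2(\mathrm EB_{11})^2\,\mathrm E\varrho^{-1}.$$
The last expectation is finite, because $\varrho$ is the norm of a planar vector with bounded density. Hence $\omega_I\le C/K$. ∎

**Proof of Proposition 2.** Put $R=\operatorname{chol}(Q^TYQ)$. Let $\varphi(Y)$ be the function $\xi\mapsto e^{i\langle\xi,R\rangle}-1$, viewed in $L^2(c_q\|\xi\|^{-2s}d\xi)$. Its squared norm is $2\|R\|\le2\sqrt m$. By (A.1), the population and sample DCs of predictor $k$ satisfy
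$$\omega_k^{1/2}=\|\mathrm E[X_k\varphi(Y)]\|,\qquad\widehat\omega_k^{1/2}=\Big\|\frac1n\sum_i(x_{ik}-\bar x_k)\varphi(Y_i)\Big\| .$$
The bounded differences inequality, applied to the average of $x_{ik}\varphi(Y_i)$ and to $\bar x_k$, gives
$$P\Big(|\widehat\omega_k^{1/2}-\omega_k^{1/2}|>C\sqrt{t/n}\Big)\le3e^{-t},\qquad t\ge1.\tag{E.2}$$
Here $\omega_1=\omega_Q$, and $\omega_k=0$ for $k\ge2$. A union bound with $t=2\log p$ proves (a).

For (b), note that $\|R\|=\sqrt{\operatorname{tr}Y}$. Some entry of $R$ therefore has variance at least $1/(16q)$. Let $a_1,\dots,a_n$ be its centered sample values. Then $|a_i|\le2$, and $\sum_ia_i^2\ge n/(32q)$ with probability tending to one. Applying (A.2) to this coordinate times a fixed cutoff gives
$$\widehat\omega_k^{1/2}\ge\frac cn\Big|\sum_ia_ix_{ik}\Big| .$$

We use the following bound for independent symmetric signs $\varepsilon_i$ (Ledoux and Talagrand, 1991, Section 4.1). There is a universal constant $C_0$ such that
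$$P\Big(\sum_ia_i\varepsilon_i>t\Big)\ge\exp(-C_0t^2/\|a\|_2^2)$$
whenever $t\ge C_0\|a\|_2$ and $t\|a\|_\infty\le\|a\|_2^2/C_0$.

Take $t=c_1\sqrt{n\log p}$ with $c_1$ small. Since $n\ge\log p$, both conditions hold for large $p$, and the lower bound is at least $p^{-1/4}$. Given the responses, the scores with $k\ge2$ are independent. With probability tending to one, at least $\sqrt p$ of them therefore satisfy $\widehat\omega_k^{1/2}\ge c_2\sqrt{\log p/n}$.

Finally, (E.2) with $t=\sqrt{\log p}$ gives
$$\widehat\omega_1^{1/2}\le\omega_Q^{1/2}+o\big(\sqrt{\log p/n}\big)$$
with probability tending to one. Part (b) follows with $c=c_2^2/4$. ∎
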